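# Dual Functional Principal Component Analysis for Derivatives: A Short Convergence Proof and a Boundary Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grith, Härdle, Kneip and Wagner estimate derivatives of noisy multivariate curves from the dual matrix of either the derivatives or the curves. Their main result is a pointwise rate in a factor model, together with consistency in the general case. We give a short, self-contained proof that analyzes no individual eigenfunction or loading. We take their regularity conditions uniformly over the sample and require enough design points in each smoothing window. For the dual matrix of the curves we obtain the full result. For the dual matrix of the derivatives we obtain it whenever that matrix is estimated at the parametric rate. We verify this rate for a smooth design density and derivatives that vanish to sufficient order at the boundary. An example shows that, without some further condition, the rate stated for this method is false.

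Keywords: functional principal component, dual method, derivatives, spectral projection, boundary effects

JEL codes: C13, C14

## 1 Introduction

Derivatives are hard to recover from one noisy curve. When many curves share a few modes of variation, functional principal component analysis (FPCA) allows each curve to borrow information from the others. Liu and Müller (2009) and Dai, Müller and Tao (2018) do this by smoothing a covariance function. The dual method of Kneip and Utikal (2001) and Benko, Härdle and Kneip (2009) works instead with the matrix of inner products between curves.

Grith, Härdle, Kneip and Wagner, henceforth GHKW, extend the dual method to derivatives on a multidimensional domain. Their main result is their Proposition 2.5. Its proof begins with an equivalent-kernel analysis of the dual matrix. It then treats eigenvalues, eigenvectors, basis functions and loadings in turn, and finally compares sample and population eigenfunctions. We know of no other proof. The closest related results are Theorem 1 of Benko et al. (2009), on loadings and eigenfunctions of univariate curves, and the work of Hörmann and Jammoul (2022), who recover curves on a common grid by a spectral projection. Neither covers derivatives.

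Our proof starts from the fact that the GHKW estimator is one coordinate of a projected vector. It therefore suffices to control one row of one projection matrix, and an elementary matrix identity does this. The truncation error involves only the noiseless curves and is bounded by exchangeability. No lemma of GHKW is used.

Two qualifications are needed. First, GHKW state some conditions for a single curve and apply them to all curves at once. We make the required uniformity explicit in Appendix 5.1. Second, their hypotheses include their Remark 2.3, which asserts that the dual matrix is estimated at the parametric rate. If this rate is granted in mean square, we prove the whole proposition. For the dual matrix of the curves we also prove the rate. For the dual matrix of the derivatives it does not follow from their other conditions, and their conclusion can fail with it.

Section 2 presents the estimators and the main result, and Section 3 examines the dual matrix of the derivatives. Assumptions and proofs are collected in the Appendix.

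## 2 Methodology

### 2.1 The model

Let $X_1,\dots,X_N$ be independent copies of a smooth random function $X$ on $D=[0,1]^g$. We observe

$$Y_{jn}=X_j(t_{jn})+\varepsilon_{jn},\qquad n=1,\dots,T_j,$$

where the design points have density $f$ and the errors have variance $\sigma_j^2$. Put $T=\min_jT_j$. We fix an index $i$, a point $t\in D$ and a multi-index $d$, and estimate the partial derivative $X_i^{(d)}(t)$.

For a bandwidth vector $a$ and a multi-index $\mu$, write $a^\mu=a_1^{\mu_1}\cdots a_g^{\mu_g}$, $|\mu|=\mu_1+\dots+\mu_g$ and $V_a=a_1\cdots a_g$. The symbol $\circ$ denotes the coordinatewise product, and $e_i$, $e_\mu$ are coordinate vectors. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Estimation procedure

**1. Local polynomials —** For a degree $q$, let $U(z)=(z^\alpha)_{|\alpha|\le q}$ and $z_n=(t_{jn}-u)\circ a^{-1}$. The local polynomial estimator of $X_j^{(\mu)}(u)$ is $\hat X_{j,a}^{(\mu)}(u)=\sum_nw_{jn}(u)Y_{jn}$, where

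$$w_{jn}(u)=\frac{\mu!\,e_\mu^\top S_j(u)^{-1}U(z_n)K(z_n)}{T_jV_aa^\mu},\qquad S_j(u)=\frac1{T_jV_a}\sum_nK(z_n)U(z_n)U(z_n)^\top. \tag{1}$$

Put $s_j(u)=\sum_nw_{jn}(u)^2$.

**2. Dual matrix —** The first method of GHKW corresponds to $\nu=d$ and the second to $\nu=0$. The dual matrix has entries $M_{jk}=\int_DX_j^{(\nu)}X_k^{(\nu)}$. To estimate it, use (1) with $\mu=\nu$, degree $\rho$ and bandwidth $b$ in every direction. Given uniform random nodes $u_1,\dots,u_T$ and variance estimators $\hat\sigma_j^2$, set

$$\hat M_{jk}=\frac1T\sum_{n=1}^T\Big\{\hat X_{j,b}^{(\nu)}(u_n)\hat X_{k,b}^{(\nu)}(u_n)-1_{\{j=k\}}\hat\sigma_j^2s_j(u_n)\Big\}.$$

Write $\Delta=\hat M-M$. We say that $\hat M$ *has rate* $\tau$ if the root mean square error of its entries is $\mathcal O_p(\tau)$, both overall and in row $i$:

$$N^{-1}\|\Delta\|_F+N^{-1/2}\|\Delta e_i\|=\mathcal O_p(\tau). \tag{2}$$

Rate $T^{-1/2}$ is the mean square form of Remark 2.3 of GHKW; compare their equation (68).

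**Lemma 2.1** *Under Assumptions 5.1–5.4, $\hat M$ has rate $T^{-1/2}b^{-|\nu|}$. In particular, it has rate $T^{-1/2}$ when $\nu=0$.*

**3. The estimator as a projection —** Let $l_1\ge\dots\ge l_N$ and $p_1,\dots,p_N$ be the eigenvalues and orthonormal eigenvectors of $M$. Hats denote the same objects for $\hat M$. Use (1) again, with $\mu=d$, degree $p$ and bandwidth vector $h$, and put

$$x=\big(X_j^{(d)}(t)\big)_{j\le N},\qquad \hat x=\big(\hat X_{j,h}^{(d)}(t)\big)_{j\le N}.$$

GHKW multiply the loading $\hat l_r^{1/2}\hat p_{ir}$ by the basis function value $\hat l_r^{-1/2}\hat p_r^\top\hat x$ and sum over $r\le L$. The eigenvalues cancel, so their estimator is

$$\hat X_{i,L}^{(d)}(t)=e_i^\top\hat P\hat x,\qquad \hat P=\sum_{r\le L}\hat p_r\hat p_r^\top. \tag{3}$$

They denote it by $\hat X^{(d)}_{i,L,\varphi}$ when $\nu=d$ and by $\hat X^{(d)}_{i,L,\gamma}$ when $\nu=0$.

Let $P$ be the orthogonal projection onto the eigenvectors of $M$ with eigenvalues greater than $l_{L+1}$. It equals $\sum_{r\le L}p_rp_r^\top$ when $l_L>l_{L+1}$. The next two lemmas compare $\hat P$ with $P$, and $Px$ with $x$.

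**Lemma 2.2** *Let $M$ be any positive semidefinite matrix with $\kappa=l_L-l_{L+1}>0$. Let $\hat M=M+\Delta$ be symmetric with $\|\Delta\|_F\le\kappa/2$. Then*

$$\|Pe_i\|\le\frac{\|Me_i\|}\kappa,\qquad\|(\hat P-P)e_i\|\le\frac{2\|\Delta e_i\|}\kappa+\frac{4\|\Delta\|_F\|Me_i\|}{\kappa^2}.$$

**Lemma 2.3** *Under Assumption 5.1, for every $\delta>0$ there is a constant $C_\delta$ such that, for all $N>L$,*

$$\mathsf E\big(x_i-e_i^\top Px\big)^2\le\delta+C_\delta\,\mathsf E(l_{L+1})/N.$$

### 2.3 Consistency results

The orders of the bias and standard deviation of one coordinate of $\hat x$ are

$$B=\max(h)^{p+1}h^{-d},\qquad v=(TV_hh^{2d})^{-1/2}.$$

The following statement contains both conclusions of Proposition 2.5 of GHKW.

**Proposition 2.4** *Let Assumptions 5.1–5.5 hold. Suppose that $\nu=0$, or that $\nu=d$ and $\hat M$ has rate $T^{-1/2}$.*

*a) If the paths of $X^{(\nu)}$ lie in a fixed space of dimension $L$, then*

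$$|\hat X_{i,L}^{(d)}(t)-X_i^{(d)}(t)|=\mathcal O_p\Big(T^{-1/2}+\max(h)^{p+1}h^{-d}+(NTh_1\cdots h_gh^{2d})^{-1/2}\Big).$$

*b) In the general case, with Assumption 5.5 holding for each fixed $L$, we have for every $\epsilon>0$*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathsf P\big(|\hat X_{i,L}^{(d)}(t)-X_i^{(d)}(t)|>\epsilon\big)=0.$$

For $\nu=d$, the dimension in a) is the number that GHKW call $L_d$. The lemmas and the proposition are proved in Appendices 5.2–5.5.

### 2.4 Parallel to earlier arguments

Representation (3) removes the need for eigenvector expansions, sign conventions and separate rates for loadings and basis functions. In particular, we bypass Proposition 2.4 of GHKW and do not reprove it. Lemma 2.3 replaces the pointwise Karhunen-Loève expansion and the root-$N$ theory of empirical eigenfunctions. As a result, their Assumption 5.6 on eigenfunctions and fourth moments of loadings is not used, and the first $L$ eigenvalues may coincide in part a).

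Several ingredients are classical. The weight bounds are of the kind found in Tsybakov (2009, Section 1.6). Linear and quadratic noise terms of integrated squared derivatives are studied by Huang and Fan (1999). Isolating one row through the eigenvalue equation is familiar from factor analysis, see Bai (2003), and Damle and Sun (2020) give finer row-wise bounds. The comparison of two matrices in their respective eigenbases is a standard device, see Bhatia (1997, Chapter VII).

## 3 Application to the dual matrix of the derivatives

This section is not needed for the proof of Proposition 2.4. It examines the hypothesis made there for $\nu=d$. The obstacle is a familiar one: $\int_0^1X'=X(1)-X(0)$ depends on point values, which a local smoother does not estimate at the parametric rate.

**Proposition 3.1** *Let $\nu=d\ne0$ and let Assumptions 5.1–5.5 hold.*

*a) Suppose that $f\in C^{|d|}(D)$, and that $X^{(d)}$ and its derivatives of order less than $|d|$ vanish on the boundary of $D$. Then $\hat M$ has rate $T^{-1/2}$, so both parts of Proposition 2.4 apply.*

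*b) Without these conditions, $\hat M$ has rate $\tau=(Tb^{2|d|-1})^{-1/2}$. The conclusion of Proposition 2.4 a) then holds with the additional term $\tau(1+v)$, and that of b) holds if $\tau v\to0$.*

We leave open whether the last condition can be dropped. The term $\tau$ in the rate cannot be.

**Proposition 3.2** *Let $g=d=\nu=L=1$ and $X_j(u)=\xi_ju$, with independent fair signs $\xi_j$. Take a uniform design, $T_j=T$, standard normal errors, $\hat\sigma_j^2=1$ and the Epanechnikov kernel. Let $\rho=p=4$, $b=h=T^{-1/6}$ and $N=\lfloor T^{1/2}\rfloor$. Then $\hat X_{i,1}^{(1)}(t)-X_i'(t)$ has exact order $(Tb)^{-1/2}=T^{-5/12}$ in probability.*

This one-factor model meets the smoothness, degree and bandwidth requirements of GHKW, and their stated rate for it is $T^{-1/2}$. By Proposition 2.4, the method with $\nu=0$ does attain $T^{-1/2}$ on the same data.

## 4 Conclusions

Under the assumptions below, convergence of the dual estimators follows from second moments of the entries of $\hat M$, one row of a spectral projection, and exchangeability. The method based on the curves attains the stated rate without boundary conditions. The method based on the derivatives can be strictly slower, which supports the preference of GHKW for the former.

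## 5 Appendix

### 5.1 Assumptions summary

Limits are taken as $N\to\infty$ with $N=\mathcal O(T)$, which includes the regime $N/T\to0$ of GHKW. Constants $c,c',C>0$ do not depend on $N$, $T$, the bandwidths or the curve. We write $\mathsf E_X$ for expectation given the curves.

**Assumption 5.1** *The curves are i.i.d. in $C^m(D)$, where $|\nu|\le\rho<m$, $|d|\le p<m$ and $2|\nu|\le m$. The variables $R_j=1+\max_{|\alpha|\le m}\sup_D|X_j^{(\alpha)}|$ satisfy $\mathsf ER_j^2<\infty$.*

**Assumption 5.2** *All curves, design points, errors and nodes are independent. The density $f$ is positive and continuously differentiable on $D$, and zero elsewhere. Moreover $\mathsf E\varepsilon_{jn}=0$, $\mathsf E\varepsilon_{jn}^4\le C$ and $N^{-1}\sum_j(\hat\sigma_j^2-\sigma_j^2)^2=\mathcal O_p(T^{-1})$.*

**Assumption 5.3** *The kernel $K$ is a product of bounded symmetric probability densities supported in $[-1,1]$.*

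**Assumption 5.4** *The bandwidth $b$ satisfies $b^{\rho+1-|\nu|}=\mathcal O(T^{-1/2})$, $Tb^{g+4|\nu|}\ge1$ and $Tb^g/\log T\to\infty$. The bandwidth $h$ satisfies $B\to0$, $vN^{-1/2}\to0$ and $TV_h\ge C_0\log N$, where $C_0$ is a sufficiently large constant depending on $K$, $f$ and $p$.*

**Assumption 5.5** *For the value of $L$ under consideration there is $c_L>0$ such that $l_L-l_{L+1}\ge c_LN$ with probability tending to one.*

The conditions not displayed in GHKW are the uniformity over $j$ in Assumption 5.2, the moment of $R_j$, and the lower bound on $TV_h$. They justify applying single-curve bounds to all $N$ curves, as GHKW do with their equations (21) and (68). The moment condition is automatic in a factor model with smooth factors and square integrable loadings. A bound on $TV_h$ is needed for the estimator to exist: if all $T_j=T$ and $TV_h=o(\log N)$, then with probability tending to one some curve has no observation in the window at $t$.

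### 5.2 Proof of Lemma 2.1

**1. Bounds for one smoother —** Put

$$S(u)=\mathsf ES_j(u)=\int K(z)U(z)U(z)^\top f(u+a\circ z)\,dz.$$

If $\max(a)\le1/2$, then $u+a\circ z\in D$ for all $z$ in some orthant of $[-1,1]^g$. The kernel has positive mass there, and a nonzero polynomial vanishes only on a null set. Hence the eigenvalues of $S(u)$ lie in a fixed interval $[2c,C]$.

Each entry of $S_j(u)$ is an average of $T_j$ i.i.d. variables whose absolute values and second moments are at most $C/V_a$. A variance computation and Bernstein's inequality give

$$\mathsf E\|S_j(u)-S(u)\|^2\le\frac C{TV_a},\qquad\mathsf P\big(\|S_j(u)-S(u)\|>c\big)\le Ce^{-c'TV_a}. \tag{4}$$

Call $(j,u)$ *regular* if $\|S_j(u)-S(u)\|\le c$. The estimator uses $NT$ pairs with bandwidth $b$ and $N$ pairs with bandwidth $h$. By (4) and Assumption 5.4, all are regular with probability tending to one. At irregular pairs we may therefore redefine the weights as zero and the smoother as the true derivative.

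At a regular pair, $|w_{jn}(u)|\le CK(z_n)/(T_jV_aa^\mu)$ and $\sum_nK(z_n)\le CT_jV_a$. Thus $\sum_n|w_{jn}(u)|\le Ca^{-\mu}$. The smoother is exact on polynomials of degree $q$, so Taylor's formula bounds its bias. Everywhere on $D$ we obtain $\hat X_{j,a}^{(\mu)}=X_j^{(\mu)}+\beta_j+\eta_j$, where $\eta_j=\sum_nw_{jn}\varepsilon_{jn}$ and

$$|\beta_j|\le CR_j\frac{\max(a)^{q+1}}{a^\mu},\qquad s_j\le\frac C{TV_aa^{2\mu}},\qquad\int_D|w_{jn}|\le\frac C{T_ja^\mu}. \tag{5}$$

**2. Entries of the dual matrix —** Now use bandwidth $b$ and put $\omega=(Tb^{g+2|\nu|})^{-1}$. Assumptions 5.2 and 5.4 and the bounds (5) give

$$\omega\le1,\qquad b^g\omega^2\le T^{-1},\qquad|\beta_j|\le CR_jT^{-1/2},\qquad\mathsf E\eta_j(u)^4\le C\,\mathsf Es_j(u)^2\le C\omega^2.$$

Let $\tilde M$ be $\hat M$ with $\sigma_j^2$ in place of $\hat\sigma_j^2$. Then $\|\hat M-\tilde M\|_F=\mathcal O_p(\sqrt{N/T})$, so it suffices to prove (2) for $\tilde M$.

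The entry $\tilde M_{jk}$ is the average over the nodes of $F=\hat X_{j,b}^{(\nu)}\hat X_{k,b}^{(\nu)}-1_{\{j=k\}}\sigma_j^2s_j$. Since $\mathsf E_XF(u)^2\le CR_j^2R_k^2$, replacing this average by $\int_DF$ costs at most $CR_j^2R_k^2/T$ in conditional mean square. So does deleting the terms of $F$ that contain $\beta_j$ or $\beta_k$. What remains is $M_{jk}+\Lambda_{jk}+\Lambda_{kj}+\int_DW$, where

$$\Lambda_{jk}=\int_DX_k^{(\nu)}\eta_j,\qquad W=\eta_j\eta_k-1_{\{j=k\}}\sigma_j^2s_j.$$

Given curves and design, $W(u)$ is centered. If $\|u-u'\|_\infty>2b$, then $W(u)$ and $W(u')$ involve disjoint sets of errors and are uncorrelated. Therefore

$$\mathsf E_X\Big(\int_DW\Big)^2\le(4b)^g\sup_u\mathsf E_XW(u)^2\le Cb^g\omega^2\le C/T. \tag{6}$$

We have shown that

$$\mathsf E_X\big(\tilde M_{jk}-M_{jk}-\Lambda_{jk}-\Lambda_{kj}\big)^2\le CR_j^2R_k^2/T. \tag{7}$$

The last bound in (5) gives

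$$\mathsf E_X\Lambda_{jk}^2=\sigma_j^2\,\mathsf E_X\sum_n\Big(\int_DX_k^{(\nu)}w_{jn}\Big)^2\le\frac{CR_k^2}{Tb^{2|\nu|}}. \tag{8}$$

Sum (7) and (8) over row $i$ and over all entries. Since $R_i=\mathcal O_p(1)$ and $\sum_jR_j^2=\mathcal O_p(N)$, the conditional Markov inequality yields (2). ∎

### 5.3 Proof of Lemma 2.2

Put $\theta_r=1/l_r$ for $r\le L$ and $\theta_r=0$ otherwise, and let $H=\sum_r\theta_rp_rp_r^\top$. Define $\hat\theta_r$ and $\hat H$ in the same way. Weyl's inequality $|\hat l_r-l_r|\le\|\Delta\|\le\kappa/2$ and $l_L\ge\kappa$ give $0\le\theta_r\le1/\kappa$ and $0\le\hat\theta_r\le2/\kappa$. Since $P=HM$ and $\hat P=\hat H\hat M$, the first bound follows, and

$$\hat P-P=\hat H\Delta+(\hat H-H)M.$$

It remains to show that $\|\hat H-H\|_F\le4\kappa^{-2}\|\Delta\|_F$. For all $r,s$ we have

$$|\hat\theta_r-\theta_s|\le4\kappa^{-2}|\hat l_r-l_s|.$$

Indeed, if both indices are at most $L$, the left side equals $\hat\theta_r\theta_s|\hat l_r-l_s|$. If exactly one is, the left side is at most $2/\kappa$, while $|\hat l_r-l_s|\ge\kappa/2$. Otherwise the left side is zero. Now compare

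$$\hat p_r^\top(\hat H-H)p_s=(\hat\theta_r-\theta_s)\,\hat p_r^\top p_s\quad\text{with}\quad\hat p_r^\top\Delta p_s=(\hat l_r-l_s)\,\hat p_r^\top p_s,$$

and sum the squares over $r$ and $s$. ∎

### 5.4 Proof of Lemma 2.3

Let $\chi$ be a smooth probability density with compact support in the interior of $D$. If this support is close enough to $t$, dominated convergence gives $\mathsf E\{X^{(d)}(t)-\int X^{(d)}\chi\}^2\le\delta/2$. Integration by parts shows that

$$y_j:=\int_DX_j^{(d)}\chi=\int_DX_j^{(\nu)}\psi,\qquad\psi=(-1)^{|d-\nu|}\chi^{(d-\nu)}.$$

Put $Q=I-P$ and $z=Qy$. By the Cauchy-Schwarz inequality,

$$\|z\|^2=z^\top y=\int_D\psi\sum_jz_jX_j^{(\nu)}\le\|\psi\|_{L^2}(z^\top Mz)^{1/2}\le\|\psi\|_{L^2}\,l_{L+1}^{1/2}\|z\|.$$

Permuting the i.i.d. curves permutes the coordinates of $Qx$, so these coordinates have the same law. Hence

$$\mathsf E(e_i^\top Qx)^2=\frac{\mathsf E\|Qx\|^2}N\le\frac{2\,\mathsf E\|x-y\|^2+2\,\mathsf E\|Qy\|^2}N\le\delta+2\|\psi\|_{L^2}^2\frac{\mathsf El_{L+1}}N.\qquad∎$$

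### 5.5 Proof of Proposition 2.4

Fix $L$ and suppose that $\hat M$ has some rate $\tau\to0$. Since $|M_{ij}|\le R_iR_j$, we have $\|Me_i\|=\mathcal O_p(N^{1/2})$. By Assumption 5.5, Lemma 2.2 applies with probability tending to one and gives

$$\|Pe_i\|=\mathcal O_p(N^{-1/2}),\qquad\|(\hat P-P)e_i\|=\mathcal O_p(\tau N^{-1/2}).$$

By (5) with bandwidth $h$, we have $\hat x=x+\beta+\eta$. The norms of these three vectors are $\mathcal O_p(N^{1/2})$, $\mathcal O_p(N^{1/2}B)$ and $\mathcal O_p(N^{1/2}v)$. Given curves and design, $P$ is fixed and the coordinates of $\eta$ are independent and centered. Thus $e_i^\top P\eta$ has conditional second moment at most $Cv^2\|Pe_i\|^2$. Applying the Cauchy-Schwarz inequality to the other two terms, we get

$$e_i^\top\hat P\hat x-e_i^\top Px=e_i^\top(\hat P-P)\hat x+e_i^\top P\beta+e_i^\top P\eta=\mathcal O_p\big(\tau(1+v)+B+vN^{-1/2}\big). \tag{9}$$

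No independence between $\hat P$ and $\hat x$ is required.

We may take $\tau=T^{-1/2}$, by Lemma 2.1 if $\nu=0$ and by hypothesis if $\nu=d$. Since $N=\mathcal O(T)$, the bound in (9) becomes $\mathcal O_p(T^{-1/2}+B+vN^{-1/2})$. This is the stated rate, and it tends to zero. By (3), only the truncation error $x_i-e_i^\top Px$ remains.

**1. Part a) —** Here $M$ has rank at most $L$, so $l_{L+1}=0$. Letting $\delta\to0$ in Lemma 2.3 shows that the truncation error is zero almost surely.

**2. Part b) —** Since $Ll_{L+1}\le\operatorname{tr}M\le\sum_jR_j^2$, Lemma 2.3 bounds the mean square truncation error by $\delta+C_\delta\mathsf ER_1^2/L$, uniformly in $N$. Apply Markov's inequality and let $N\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

### 5.6 Proof of Proposition 3.1

By (7) and Appendix 5.5, it suffices to improve (8) to $CR_k^2/T$ in case a) and to $CR_k^2/(Tb^{2|d|-1})$ in case b). Both resulting rates tend to zero by Assumption 5.4. Put $\phi=X_k^{(d)}$. Let $r=|d|$ in case a) and $r=1$ in case b), so that $f,\phi\in C^r(D)$.

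**1. Removing the random design matrix —** Define $\bar w_{jn}$ by (1) with $S(u)$ in place of $S_j(u)$, and put $\bar\eta_j=\sum_n\bar w_{jn}\varepsilon_{jn}$. Then

$$\sum_n(w_{jn}-\bar w_{jn})^2\le C\omega\|S_j-S\|^2.$$

At regular pairs this follows from $\|S_j^{-1}-S^{-1}\|\le C\|S_j-S\|$. At irregular pairs the left side is at most $C\omega\|S_j\|$, and $\|S_j\|\le C\|S_j-S\|^2$ because $\|S_j-S\|>c$.

By (4), $\mathsf E\{\eta_j(u)-\bar\eta_j(u)\}^2\le C\omega^2$. The argument for (6), applied to $\phi(\eta_j-\bar\eta_j)$, shows that $\Lambda_{jk}$ differs by at most $CR_k^2/T$ in conditional mean square from

$$\int_D\phi\bar\eta_j=\frac1{T_jb^{|d|}}\sum_nG_b(t_{jn})\varepsilon_{jn}, \tag{10}$$

where

$$G_b(s)=d!\int_{s-bz\in D}e_d^\top S(s-bz)^{-1}U(z)K(z)\phi(s-bz)\,dz.$$

The conditional second moment of (10) is at most $CT^{-1}b^{-2|d|}\int_DG_b^2$.

**2. Interior points —** If $s$ is farther than $2b$ from the boundary, then

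$$S(s-bz)=\int K(y)U(y)U(y)^\top f(s-bz+by)\,dy$$

involves only values of $f$ inside $D$. Regard $b$ as a free variable in this range. Then $G_b(s)$ has $r$ derivatives in $b$, bounded by $CR_k$. Hence, uniformly,

$$G_b(s)=\sum_{n<r}b^nc_n(s)+\mathcal O(R_kb^r),$$

with continuous coefficients $c_n$. For any smooth $\psi$, a change of variables gives

$$\int_DG_b\psi f=d!\int_D\phi(u)\,e_d^\top S(u)^{-1}\int K(z)U(z)\psi(u+bz)f(u+bz)\,dz\,du. \tag{11}$$

Expand $\psi(u+bz)$ in $z$. A monomial $z^\alpha$ with $|\alpha|<|d|$ contributes a multiple of $e_d^\top S(u)^{-1}S(u)e_\alpha=0$. So (11) is $\mathcal O(b^{|d|})$ as $b\to0$. It follows that $\int c_n\psi f=0$ for every $n<r$ and every $\psi$ with compact support in the interior. Therefore all $c_n$ vanish, and $|G_b(s)|\le CR_kb^r$.

**3. Boundary points —** The remaining points form a set of volume at most $Cb$. There $|G_b(s)|\le C\sup_{\|u-s\|_\infty\le b}|\phi(u)|$. This is at most $CR_k$, and in case a) Taylor's formula improves it to $CR_kb^{|d|}$. Thus $\int_DG_b^2\le CR_k^2b^{2|d|}$ in case a), and $\int_DG_b^2\le CR_k^2b$ in case b). ∎

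### 5.7 Proof of Proposition 3.2

**1. The leading term —** Put $\tau=(Tb)^{-1/2}=T^{-5/12}$, $\zeta_j=\int_0^1\eta_j$ and $y=\xi+\zeta$. Here $M=\xi\xi^\top$ and $\Lambda_{jk}=\zeta_j\xi_k$. Appendix 5.6 gives $\mathsf E\zeta_j^2\le C\tau^2$, so $\|y\|^2/N\to1$ in probability.

By (7) and $\tau^2\le T^{-1/2}$, the matrix $\hat M-yy^\top$ satisfies (2) with rate $T^{-1/2}$. Linear functions are smoothed without bias, so $\hat x=\xi+\eta$ with $v=T^{-1/4}$. Lemma 2.2, with $yy^\top$ in place of $M$, yields

$$\hat X_{i,1}^{(1)}(t)=y_i\Big\{1+\frac{y^\top(\hat x-y)}{\|y\|^2}\Big\}+\mathcal O_p(T^{-1/2}).$$

The signs are independent of $\eta$ and $\zeta$, so

$$N^{-1}y^\top(\hat x-y)=N^{-1}(\xi+\zeta)^\top(\eta-\zeta)=\mathcal O_p(vN^{-1/2}+\tau v)=\mathcal O_p(T^{-1/2}).$$

The estimation error is therefore $\zeta_i+\mathcal O_p(T^{-1/2})$, which is $\mathcal O_p(\tau)$.

**2. The lower bound —** Up to $\mathcal O_p(T^{-1/2})$, the variable $\zeta_i$ equals (10) with $\phi=1$. The function $G_b$ is bounded, and on $(2b,1-2b)$ it equals $e_1^\top S^{-1}Se_0=0$. Taking $\psi(s)=s$ in (11) gives

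$$b=\int_0^1sG_b(s)\,ds\le\Big(4b\int_0^1G_b^2\Big)^{1/2}.$$

Hence $\int_0^1G_b^2\ge b/4$. By Chebyshev's inequality, $\sum_nG_b(t_{in})^2\ge Tb/8$ with probability tending to one. Given such a design, (10) is centered normal with variance at least $\tau^2/8$. Since $T^{-1/2}=o(\tau)$, the error has exact order $\tau$. ∎
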